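\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\one}{\bm{1}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Small area estimation of unrelated extreme value indices from four exceedances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that borrow strength across areas to estimate an extreme value index (EVI) usually assume that the EVIs are similar. We show that tail dependence between the observations can replace this assumption, and we determine how much it guarantees. Let $h_j$ be the largest integer $h$ such that $h$ areas have tail dependence at least $1-h^{-1/2}$ with area $j$. Consider the multivariate Pareto model with any known log-concave dependence structure and arbitrary unknown EVIs. From $k\geq4$ days that are extreme in area $j$, the reciprocal of its EVI can be estimated with mean squared relative error at most $C/(kh_j)$, where $C$ is universal. This order is optimal for Brown--Resnick dependence with a power variogram of exponent below two, on every finite set of sites. On a lattice filling a fixed region, $h_j$ then grows as a power of the number of sites, so four exceedances suffice for consistency. Two further results allow unknown H\"usler--Reiss dependence. On a planar lattice with a stationary variogram of power type and known exponent, ratios of EVIs are estimated at the same rate. For Pareto-type margins with known second-order parameter $\rho$, a closed-form estimator from $n$ days attains the rate $(nh_j)^{-\rho/(2\rho+1)}$, provided that the dependence model holds from a sufficiently low level and the network does not grow too fast. This rate is minimax in the Brown--Resnick case.
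\end{abstract}

\section{Introduction}

The risk of heavy rainfall and other rare events is commonly assessed by the peak-over-threshold (POT) method. For heavy-tailed data, the decisive parameter is the extreme value index (EVI). The estimator of Hill (1975) has relative variance $1/k$, where $k$ is the number of exceedances. Since $k$ is usually small, one would like to use records from other stations, or areas.

Most methods for doing so rest on similarity of the EVIs. Dematteo and Cl\'emen\c{c}on (2016) and Daouia et al.\ (2024) pool estimators of a common index, and Yoshida et al.\ (2026) fuse indices into groups. Momoki and Yoshida (2026) write the EVIs as $\gamma_j=\exp(\mu+V_j)$ with correlated Gaussian random effects. For 1138 rainfall stations, they take the empirical tail dependence matrix as the correlation matrix of the random effects, in the belief that strongly dependent areas have close EVIs. Their likelihood treats the observations as independent given the random effects. Tail dependence, however, is a property of the copula of the observations and places no restriction on the EVIs. This raises the question studied here: how much strength does the tail dependence matrix allow an area to borrow when the EVIs are unrelated?

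Dependence is known to improve marginal estimation by a constant factor in fixed dimension. See Styan (1973) for normal variances with known correlations, and Shi et al.\ (1992) and Bar\~ao and Tawn (1999) for parametric bivariate extremes. Ahmed and Einmahl (2019) improve the Hill estimator without assuming equal indices, using longer records of related variables. In these works the sample size tends to infinity and the rate is unchanged. For dense networks, Chenavier and Robert (2025) estimate dependence parameters of a Brown--Resnick field with standardized margins. We know of no published result that gives consistency for an individual EVI with a bounded number of exceedances and no restriction on the other EVIs.

Our answer is expressed through the tail dependence coefficients $\TD_{jl}$ between the target area $j$ and all areas $l$, including $l=j$. Define
\begin{equation}\label{h}
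h_j:=\max\bigl\{h\in\mathbb{N}:\ \TD_{jl}\geq1-h^{-1/2}\text{ for at least $h$ areas }l\bigr\},
\end{equation}
which has the form of the index of Hirsch (2005). In the models below, the effective sample size guaranteed to area $j$ is of order $kh_j$.

Section 2 introduces the model and the estimators. Section 3 states the results. Theorem \ref{T1} gives a finite-sample bound of order $1/(kh_j)$ for exact Pareto margins, any known log-concave dependence and any $k\geq4$. Theorem \ref{T2} shows that no better bound follows from the $j$-th row of the tail dependence matrix, and that the bound is sharp for Brown--Resnick power variograms on arbitrary sites. Theorem \ref{T3} estimates ratios of EVIs on a lattice with an unknown stationary variogram of power type. Theorem \ref{T4} treats Pareto-type margins and unknown H\"usler--Reiss dependence under a growth condition. There, the optimal single-series rate of Hall and Welsh (1984) is improved as though the record were $h_j$ times as long. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

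\section{Modeling of Tail Dependent Areas}

\subsection{Classical approach of the peak-over-threshold method}

Let $\cJ:=\{1,\ldots,J\}$ with $J\geq2$. We observe i.i.d.\ vectors $(Y_{il})_{l\in\cJ}$ on days $i=1,\ldots,n$, and write
\[
\log Y_{il}=Q_l(Z_{il}).
\]
Here $Q_l:\R\to[-\infty,\infty)$ is nondecreasing, and $P(Z_{il}>z)=e^{-z}$ for all $z$ above a level $z_0\geq0$. If $Q_l'(z)\to\gamma_l>0$, then area $l$ has a Pareto-type distribution with EVI $\gamma_l$. When $Q_l'(z)-\gamma_l=O(e^{-\rho z})$, the Hill estimator has bias $O((k/n)^\rho)$. The best choice of $k$ gives the rate $n^{-\rho/(2\rho+1)}$, which cannot be improved from a single series (Hall and Welsh 1984).

\subsection{Utilization of tail dependence}

Throughout, the dependence is that of a multivariate generalized Pareto model (Rootz\'en et al.\ 2018). On $\{\bm z:\max_lz_l>z_0\}$, the vector $\bm Z_i=(Z_{il})_l$ has a density $\lambda$, where $\lambda:\R^J\to[0,\infty)$ satisfies
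\[
\lambda(\bm z+t\one)=e^{-t}\lambda(\bm z)\quad(t\in\R),\qquad\int_{z_l>0}\lambda(\bm z)\,d\bm z=1\quad(l\in\cJ).
\]
The law of $\bm Z_i$ elsewhere is arbitrary. Such a law exists whenever $e^{z_0}$ is at least the extremal coefficient $\theta:=\int_{\max_lz_l>0}\lambda$.

Fix the target area $j$. Given $Z_{ij}>z_0$, the increments $\bm W_i:=(Z_{il}-Z_{ij})_{l\neq j}$ are independent of $Z_{ij}$. Let $\bm W$ have their law, let $\Sig$ be its covariance matrix, and put $W_j:=0$. Integrating out $z_j$ gives
\begin{equation}\label{TD}
\E e^{W_l}=1,\qquad \TD_{jl}:=\int_{z_j>0,\,z_l>0}\lambda=\E\min(1,e^{W_l}),\qquad\theta=\E\max_le^{W_l}.
\end{equation}

In the H\"usler--Reiss model, $\bm W$ is Gaussian with $\E W_l=-\Sigma_{ll}/2$ and $\Sig$ positive definite. Its variogram is $\Gamma_{ll'}:=\Var(W_l-W_{l'})$, and the same description with the same variogram holds for every target (Engelke et al.\ 2015). With $\Phi$ the standard normal distribution function,
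\begin{equation}\label{HR}
1-\TD_{jl}=2\Phi\bigl(\sqrt{\Gamma_{jl}}/2\bigr)-1\leq\sqrt{\Gamma_{jl}}.
\end{equation}
The Hessian of $-\log\lambda$ is the constant matrix $\bm\Theta$ determined by $\bm v^\top\bm\Theta\bm v=(v_l-v_j)_{l\neq j}^\top\,\Sig^{-1}(v_l-v_j)_{l\neq j}$. The model is \emph{totally positive} if $\Theta_{ll'}\leq0$ for all $l\neq l'$, as in every tree model (R\"ottger et al.\ 2023). We call it \emph{Brown--Resnick} if $\Gamma_{ll'}$ is proportional to $\|\bm s_l-\bm s_{l'}\|^\alpha$ for distinct sites $\bm s_l\in\R^d$ and some $\alpha\in(0,2)$ (Kabluchko et al.\ 2009).

Suppose that every $Q_l$ is affine, and that area $j$ exceeds a threshold $\omega_j\geq e^{Q_j(z_0)}$ on $k$ days. Given $k$, the data from these days follow the multivariate Pareto model
\begin{equation}\label{model}
X_{il}:=\log Y_{il}=b_l+\gamma_lU_{il},\qquad U_{il}:=E_i+W_{il},\qquad i=1,\ldots,k,\ l\in\cJ.
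\end{equation}
The $E_i$ are standard exponential, and all $E_i$ and $\bm W_i$ are independent. Apart from $b_j=\log\omega_j$, the parameters $b_l\in\R$ and $\gamma_l>0$ are unknown and unrestricted.

\begin{remark}
Regressing a close neighbor $l$ on area $j$ gives an accurate slope $\gamma_l/\gamma_j$. The size of the residuals, compared with what the dependence model prescribes, measures $\gamma_l$. Each neighbor thus supplies a new measurement of $\gamma_j$. The difficulty is that these measurements are strongly dependent and, when $k$ is bounded, inconsistent.
\end{remark}

\subsection{Estimation methods}

\subsubsection{Equivariant estimation for known dependence}

Write the $l$-th column of (\ref{model}) as $\bm X_{\cdot l}=\bar X_l\one+S_l\bm e_l$, where $S_l>0$ and $\bm e_l=(e_{il})_i$ is a unit vector orthogonal to $\one$. On $(0,\infty)^J$, define the probability density
\begin{equation}\label{pi}
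\pi(\bm x)\propto x_j^{-2}g(\bm x)\prod_{l\in\cJ}x_l^{k-2},\qquad
g(\bm x):=\int_{\R^J}\prod_{i=1}^k\lambda_j\bigl((c_l+x_le_{il})_{l\in\cJ}\bigr)\,d\bm c,
\end{equation}
where $\lambda_j(\bm z):=\lambda(\bm z)I(z_j>0)$. Our first estimator is
\[
\tilde\gamma_j:=S_j\Big/\int x_j\,\pi(\bm x)\,d\bm x .
\]
This is the construction of Pitman (1939) for the loss $(\gamma_j/\hat\gamma-1)^2$. It corresponds to independent flat priors on all $b_l$ and $\log\gamma_l$, and has no tuning parameter.

\subsubsection{Regression methods for unknown dependence}

Given a data array and a set of days, let $\hat\beta_l$ and $\bm r_l$ be the slope and the residual vector in the least squares regression, with intercept, of column $l$ on column $j$.

First, suppose that the sites include the lattice window $\bm s_j+\delta\{-L,\ldots,L\}^d$. Let $\Delta$ be the second difference along the first axis, and let $m$ be the number of sites in the window at which it is defined. Summing over these sites, we compute from (\ref{model})
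\[
\hat\vartheta_j:=\Bigl\{\frac1{(k-2)m}\sum_l\bigl\|\Delta(\bm r_l/\hat\beta_l)\bigr\|^2\Bigr\}^{1/2}.
\]
This adapts the quadratic variation of Istas and Lang (1997). Local estimation of the variance of a Gaussian field is studied by Anderes and Stein (2011). Here, division by $\hat\beta_l$ removes the need for smoothly varying scales.

Second, consider general areas. For a set $N\subset\cJ\setminus\{j\}$ of size $m$ and an array $\bm X$, use the $q$ days with the largest $Y_{ij}$ to define
\[
T_q(\bm X):=\frac1{2m}\Bigl\{\log\det[\bm r_l^\top\bm r_{l'}]_{l,l'\in N}-\sum_{a=1}^m\E\log\chi^2_{q-1-a}\Bigr\}-\frac1m\sum_{l\in N}\log|\hat\beta_l|.
\]
Split the days into two halves, and let $R_{il}$ be the number of days $i'$ in the half containing $i$ with $Y_{i'l}\geq Y_{il}$. With $\rho$ and $c_0$ from Section 3.1, put $k_0:=\lceil n^{1-c_0/2}e^{-z_0}\rceil$. From the first half, compute
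\[
\widehat\TD_{jl}:=k_0^{-1}\#\{i:R_{ij}\leq k_0,\ R_{il}\leq k_0\},
\]
and let $\hat h$ be the corresponding index (\ref{h}). Let $N$ consist of the $\hat h-1$ areas $l\neq j$ with the largest $\widehat\TD_{jl}$, and put $k:=\lceil(n\hat h)^{2\rho/(2\rho+1)}/\hat h\rceil$. From the second half, compute
\[
\log\check\gamma_j:=T_k\bigl([\log Y_{il}]\bigr)-T_{k_0}\bigl([-\log R_{il}]\bigr).
\]
If $\hat h=1$ or this expression is undefined, $\check\gamma_j$ is the Hill estimator with $k$ exceedances. The second term calibrates the dependence from ranks at a lower threshold.

\section{Finite-Sample and Asymptotic Theory}

\subsection{Conditions}

Each theorem uses some of the following conditions. Put $\epsilon_n:=(nh_j)^{-\rho/(2\rho+1)}$.
\begin{itemize}
\item[(A1)] The function $\lambda$ is log-concave.
\item[(A2)] The dependence is H\"usler--Reiss.
\item[(A3)] The data are the $k\geq4$ days of model (\ref{model}).
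\item[(A4)] There are constants $A,\rho>0$ such that, on $[z_0,\infty)$, every $Q_l$ is strictly increasing and continuously differentiable with $|Q_l'(z)/\gamma_l-1|\leq Ae^{-\rho z}$.
\item[(A5)] Let $\kappa$ be the minimum of $1$ and the smallest eigenvalue of $\Sig$. For a constant $c_0\in(0,1)$,
\[
J\leq n,\qquad h_j\kappa^{-2}\leq\epsilon_n^{-2}\leq\kappa\,n^{1-c_0}e^{-z_0}.
\]
\end{itemize}
By the theorem of Pr\'ekopa (1973) that marginals of log-concave functions are log-concave, (A1) holds whenever $\lambda(\bm z)=\int e^{-t}p(\bm z-t\one)\,dt$ for a log-concave density $p$. This covers the H\"usler--Reiss, logistic, negative logistic and Dirichlet models. Condition (A4) is a differentiable form of the Hall class, and the departures from the Pareto law may differ arbitrarily between areas. Condition (A5) limits the density of the network. It also requires the dependence model to hold on many more days than are used for the margins.

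\subsection{Properties of the estimators}

Let $B:=\max_l\Sigma_{ll}$ and $\mu_k:=\E\{\sum_{i=1}^k(E_i-\bar E)^2\}^{-1}$. For weights $\bm w=(w_l)_{l\neq j}$, define
\[
K_j:=\min_{\one^\top\bm w=1}\bigl(\|\bm w\|^2+\bm w^\top\Sig\bm w\bigr)=\bigl\{\one^\top(\bm I+\Sig)^{-1}\one\bigr\}^{-1}.
\]

\begin{theorem}\label{T1}
Suppose that (A1) and (A3) hold and that $\lambda$ is known. For all values of the parameters and all $\bm w$ with $\one^\top\bm w=1$,
\begin{equation}\label{main}
\Bigl\{\E\Bigl(\frac{\gamma_j}{\tilde\gamma_j}-1\Bigr)^2\Bigr\}^{1/2}\leq\Bigl\{\frac{\sum_lw_l^2(1+\mu_k\Sigma_{ll})}{k-2}\Bigr\}^{1/2}+\bigl(\mu_k\bm w^\top\Sig\bm w\bigr)^{1/2}.
\end{equation}
Moreover, there is a universal constant $C$ such that $\mu_k\leq C/k$ and
\[
\E\Bigl(\frac{\gamma_j}{\tilde\gamma_j}-1\Bigr)^2\leq\frac Ck\min\Bigl\{\frac1{h_j},\ (1+B)K_j\Bigr\}.
\]
\end{theorem}

Let $\mathcal R_j:=\inf_{\hat\gamma}\sup_{\bm b,\bm\gamma}\E(\gamma_j/\hat\gamma-1)^2$ be the minimax risk under (A3) with known $\lambda$.

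\begin{theorem}\label{T2}
Suppose that (A3) holds.
\begin{itemize}
\item[(a)] For every Brown--Resnick model, $\mathcal R_j\geq c/(kh_j)$, where $c>0$ depends only on $\alpha$ and $d$.
\item[(b)] For any prescribed values $\TD_{jl}\in(0,1)$, $l\neq j$, some H\"usler--Reiss model with these coefficients has $\mathcal R_j\geq c/(kh_j)$, where $c>0$ is universal.
\item[(c)] For every totally positive H\"usler--Reiss model, $\mathcal R_j\geq cK_j/\{k(1+B)\}$, where $c>0$ is universal.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Suppose that (A2) and (A3) hold, that $d\leq2$, and that the sites include the window of Section 2.3.2. Let
\[
\Gamma_{ll'}=\int_{\R^d}\bigl|e^{\ii\bm\zeta^\top(\bm s_l-\bm s_{l'})}-1\bigr|^2f(\bm\zeta)\,d\bm\zeta,
\]
where $f$ is an unknown even function, and $f(\bm\zeta)\|\bm\zeta\|^{d+\alpha}$ is bounded away from zero and infinity for some $\alpha\in(0,2)$. There is a number $v>0$, depending only on $f$ and $\delta$, such that
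\[
\frac{\hat\vartheta_j}{v\gamma_j}=1+O_P\Bigl(\frac{L^{-d/2}+(L\delta)^{\alpha/2}}{\sqrt k}\Bigr)
\]
as $L\to\infty$ and $(L\delta)^\alpha\log L\to0$, whether or not $k$ is bounded. Hence, for two such targets $j$ and $j'$, $\hat\vartheta_j/\hat\vartheta_{j'}$ estimates $\gamma_j/\gamma_{j'}$ with a relative error of the same order.
\end{theorem}

\begin{theorem}\label{T4}
Fix $A$, $\rho$ and $c_0$.
\begin{itemize}
\item[(a)] Along every sequence of models satisfying (A2), (A4) and (A5), we have $\log(\check\gamma_j/\gamma_j)=O_P(\epsilon_n)$ as $n\to\infty$.
\item[(b)] Let the law of $\bm Z_i$ be known, with Brown--Resnick dependence and $e^{z_0}\leq(nh_j)^{1/(2\rho+1)}$, an inequality implied by (A5). For every estimator $\hat\gamma$ based on all $nJ$ observations, there are margins satisfying (A4) for which $P(|\log(\hat\gamma/\gamma_j)|\geq c\,\epsilon_n)\geq1/4$. Here $c>0$ depends only on $\alpha$, $d$, $A$ and $\rho$.
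\end{itemize}
\end{theorem}

We add four remarks on these theorems.
\begin{itemize}
\item[(R1)] In the normal approximation to the model of Momoki and Yoshida (2026), the logarithmic Hill estimators equal $\mu+V_l$ plus independent errors of variance $1/k$. If $(V_l-V_j)_{l\neq j}$ has covariance $\Sig/k$, then $K_j/k$ is the mean squared error of the best linear unbiased predictor of $\mu+V_j$ from the other areas. For bounded $B$, Theorem \ref{T1} achieves this order with no assumption on the $V_l$.
\item[(R2)] Pooling is limited even when all EVIs are equal. A combination of Hill estimators with weights $w_l$, $l\in\cJ$, summing to one has asymptotic relative variance $k^{-1}\sum w_lw_{l'}\TD_{ll'}$ (Daouia et al.\ 2024). The sum equals $\int\{\sum_lw_lI(z_l>0)\}^2\lambda$, which is at least $1/\theta$ by the Cauchy--Schwarz inequality. In example (D1) below, $\theta$ stays bounded while $h_j\to\infty$.
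\item[(R3)] Some information on the dependence is necessary. Under (A2) and (A3), replace $(\bm\gamma,\Sig)$ by $(e^t\bm\gamma,e^{-2t}\Sig)$ and adjust the $b_l$, $l\neq j$. The only effect is to multiply the $E_i$ by $e^t$, so $t$ cannot be estimated faster than $k^{-1/2}$. This is why Theorem \ref{T3} concerns ratios, which correspond to the contrasts $V_j-V_{j'}$, and why Theorem \ref{T4} uses a lower threshold.
\item[(R4)] For exact Pareto margins, the level $y_p$ exceeded with probability $p<P(Y_{ij}>\omega_j)$ is estimated by $\tilde y_p:=\omega_j\{k/(np)\}^{\tilde\gamma_j}$. It satisfies
\[
\frac1{\gamma_j}\log\frac{\tilde y_p}{y_p}=\log\frac k{nP(Y_{ij}>\omega_j)}+\Bigl(\frac{\tilde\gamma_j}{\gamma_j}-1\Bigr)\log\frac k{np}.
\]
Theorem \ref{T1} reduces the last term, which dominates at long return periods, by a factor of order $\sqrt{h_j}$.
\end{itemize}

\section{Design of the Network of Areas}

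\begin{itemize}
\item[(D1)] Let $J$ sites form a regular lattice in a fixed cube, with a fixed Brown--Resnick variogram. By (\ref{HR}), the number of sites with $\TD_{jl}\geq1-h^{-1/2}$ is of order $1+Jh^{-d/\alpha}$. Hence
\[
h_j\asymp J^{\alpha/(\alpha+d)},\qquad\mathcal R_j\asymp k^{-1}J^{-\alpha/(\alpha+d)}.
\]
In particular, $\tilde\gamma_j$ is consistent with $k=4$. For $d\leq2$ and interior sites, Theorem \ref{T3} gives the same rate for ratios when $L\asymp\delta^{-\alpha/(\alpha+d)}$. The choice $L\asymp\delta^{-1/2}$ gives consistency without knowledge of $\alpha$.

By (\ref{TD}) and Fernique's theorem, $\theta$ is bounded, so $z_0$ may be fixed. Lemma \ref{L2} gives $\kappa\geq cJ^{-\alpha/d}$. Thus (A5) holds for small $c_0$ and large $n$ when $J$ is at most a suitable power of $n$. For $d=2$ and $\alpha=\rho=1$, any power below $6/13$ is allowed, and the minimax rate is $n^{-1/3}J^{-1/9}$.

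\item[(D2)] The gain can be substantial with few neighbors. Under (A2) and (A3), fix $N$ and let $\Sig_N$ be the corresponding submatrix, assumed known. The estimator $T_k(\bm X)-(2m)^{-1}\log\det\Sig_N$ of $\log\gamma_j$ has asymptotic variance $\{1/(2m)+\one^\top\Sig_N\one/m^2\}/k$ as $k\to\infty$. The two terms come from a Wishart determinant and from the slopes, which are independent of it. Take the eight neighbors on a square lattice, with $\alpha=1$ and tail dependence $0.75$ between adjacent sites. The variance is then about $0.24/k$, against $1/k$ for the Hill estimator.

\item[(D3)] Particular models can give more than $h_j$ guarantees. In the H\"usler--Reiss star tree with center $j$ and $\Sig=\bm I$, the index $h_j$ is bounded but $K_j=2/(J-1)$. Theorems \ref{T1} and \ref{T2}(c) give $\mathcal R_j\asymp1/(kJ)$.
\end{itemize}

\section{Discussion}

Tail dependence lets an area borrow strength without any similarity of the EVIs. For exact Pareto margins and known log-concave dependence, the $j$-th row of the tail dependence matrix guarantees an effective sample size of order $kh_j$, and no more. For Brown--Resnick dependence, the same index determines the minimax rate with Pareto-type margins in the range (A5).

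The results have limits. The dependence model is assumed exact above $z_0$, so asymptotic independence is not covered. The estimators use the values of the other areas on the days when the target is extreme, without censoring. Theorem \ref{T4} takes $\rho$, $c_0$ and $z_0$ as known, and we do not claim that (A5) is the widest possible range. Generalized Pareto margins with EVIs of either sign are not treated, and we have not studied the estimators by simulation or on data.

\section*{Appendix}

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the quantities held fixed in the statement being proved.

\subsection*{A.1\quad Proof of Theorem \ref{T1}}

The following lemma is a case of the Brascamp--Lieb inequality. Related inequalities on the orthant appear in Klartag (2013).

\begin{lemma}\label{L1}
Let $\bm x$ have a density on $(0,\infty)^p$ proportional to $g(\bm x)\prod_lx_l^\nu$, where $g$ is log-concave and $\nu>0$. Then $\Var(\sum_la_lx_l)\leq\nu^{-1}\sum_la_l^2\,\E x_l^2$ for all $\bm a$.
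\end{lemma}

\begin{proof}
For a density $e^{-V}$ on an open convex set, with $V$ smooth and $\nabla^2V$ positive definite, we have $\Var F\leq\E[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$ (Brascamp and Lieb 1976, Theorem 4.1). If $g$ is smooth and positive, then $\nabla^2V\succeq\nu\,\mathrm{diag}(x_l^{-2})$, which proves the claim. In general, restrict $g$ to a compact convex subset of the interior of its support and convolve it with a Gaussian density. Let the Gaussian variance tend to zero, and then let the subset increase.
\end{proof}

Write $\bm U_{\cdot l}=c_l\one+x_l\bm e_l$. The directions $\bm e=(\bm e_l)_l$ are those of the observed columns, and $x_l=S_l/\gamma_l$. Note that $\mu_k=\E x_j^{-2}$.

\emph{Step 1: the bound on $\mu_k$.} The projection of $(E_1,\ldots,E_4)$ on the three-dimensional space $\one^\perp$ has a log-concave, hence bounded, density. Thus $\mu_4<\infty$. For general $k$, form $q=\lfloor k/4\rfloor$ disjoint blocks of four days, with within-block sums of squares $t_1,\ldots,t_q$. Then $x_j^{-2}\leq(\sum_at_a)^{-1}\leq q^{-2}\sum_at_a^{-1}$, so $\mu_k\leq\mu_4/q\leq C/k$.

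\emph{Step 2: the risk as a projection error.} In the coordinates $(c_l,x_l,\bm e_l)$, Lebesgue measure on $\R^k$ is proportional to $x_l^{k-2}\,dc_l\,dx_l\,d\bm e_l$. The rows of $[U_{il}]$ have density $\lambda_j$. Hence the density of $\bm x$ given $\bm e$ is proportional to $g(\bm x)\prod_lx_l^{k-2}$, with $g$ as in (\ref{pi}). By Pr\'ekopa's theorem, $g$ is log-concave.

Define the finite measure $dP^*:=x_j^{-2}dP$, with $L^2$ norm $\|\cdot\|_*$. Under $P^*$, the density of $\bm x$ given $\bm e$ is $\pi$. Thus $\hat x:=\int x_j\pi$ is the orthogonal projection of $x_j$ on the functions of $\bm e$, and
\[
\E(\gamma_j/\tilde\gamma_j-1)^2=\E(\hat x/x_j-1)^2=\|x_j-\hat x\|_*^2 .
\]

\emph{Step 3: proof of (\ref{main}).} For $l\neq j$, put $y_l:=x_l\,\bm e_l^\top\bm e_j$ and $\xi_l:=\bm W_{\cdot l}^\top\bm e_j$. Then $y_l=\bm U_{\cdot l}^\top\bm e_j=x_j+\xi_l$, so
\[
x_j=\sum_lw_ly_l-\sum_lw_l\xi_l .
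\]
Given $E_1,\ldots,E_k$, the vector $(\xi_l)$ has mean zero and covariance $\Sig$, because $\bm e_j$ is then a fixed unit vector orthogonal to $\one$. Therefore
\[
\Bigl\|\sum_lw_l\xi_l\Bigr\|_*^2=\mu_k\bm w^\top\Sig\bm w,\qquad\|y_l\|_*^2=1+\mu_k\Sigma_{ll}.
\]
Since $k\geq4$, the function $\int g(\bm x)x_j^{k-4}dx_j$ is log-concave. Lemma \ref{L1} therefore applies, with $\nu=k-2$, to the law of $(x_l)_{l\neq j}$ under $\pi$. Taking $a_l=w_l\bm e_l^\top\bm e_j$ and integrating over $\bm e$ gives
\[
\Bigl\|\sum_lw_l\bigl(y_l-\E^*[y_l\mid\bm e]\bigr)\Bigr\|_*^2\leq\frac1{k-2}\sum_lw_l^2\|y_l\|_*^2 .
\]
The projection $\hat x$ is at least as close to $x_j$ as $\sum_lw_l\E^*[y_l\mid\bm e]$ is. The triangle inequality now yields (\ref{main}), and the bound $C(1+B)K_j/k$ follows.

\emph{Step 4: the bound in terms of $h_j$.} The risk is at most $\|x_j\|_*^2=1$. For $k\geq5$, it is at most $1/(k-4)$, by Lemma \ref{L1} applied to the law of $x_j$ under $\pi$. This settles the case $h_j<1024$.

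Otherwise, put $t:=h_j^{-1/2}\leq1/32$ and choose $h_j-1$ areas $l\neq j$ with $\TD_{jl}\geq1-t$. By (\ref{TD}), $\E|e^{W_l}-1|=2(1-\TD_{jl})\leq2t$. With probability at least $3/4$ we thus have $|e^{W_l}-1|\leq8t$, which implies $|W_l|\leq16t$. Since $W_l$ is log-concave, the lemma of Borell (1974) gives $P(|W_l|>16ty)\leq3^{-y/2}$ for $y\geq1$. Hence $\Sigma_{ll}\leq C/h_j$. Equal weights on the chosen areas in (\ref{main}) complete the proof.\qed

\subsection*{A.2\quad Proof of Theorem \ref{T2}}

Our lower bounds move a law $P_0$ along the flow of a smooth vector field $\bm v$. In each case, $P_0$ has a smooth positive density $p$ on an open invariant set, and $P_0$-almost every other point is fixed. Because the flow is a group, the Fisher information $\mathcal I=\int\{\mathrm{div}(p\bm v)/p\}^2p$ of the image laws $P_t$ does not depend on $t$. Thus $\|\sqrt{dP_t}-\sqrt{dP_0}\|_2^2\leq t^2\mathcal I/4$. For $M$ independent observations with $Mt^2\mathcal I\leq1$, the total variation distance is therefore at most $1/2$. Consequently,
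\begin{equation}\label{test}
Mt^2\mathcal I\leq1\ \Longrightarrow\ \text{every test of $P_0$ against $P_t$ has an error probability of at least }\tfrac14.
\end{equation}

For $\bm u=(u_l)_{l\neq j}$, put $u_j:=1$, $\bm D_u:=\mathrm{diag}(\bm u)$ and
\[
\mathcal E(\bm u):=1+\|\bm u\|^2+(\bm u-\one)^\top\Sig^{-1}(\bm u-\one)+\tr(\Sig^{-1}\bm D_u\Sig\bm D_u).
\]
Under (A2), take $\gamma_l=e^{tu_l}$ and $b_l=\gamma_l\Gamma_{jl}/2$. Then $X_{il}=e^{tu_l}(E_i+G_{il})$, where $\bm G_i:=\bm W_i-\E\bm W_i$. The score of one day at $t=0$ is
\[
(E_i-1)+E_i(\bm u-\one)^\top\Sig^{-1}\bm G_i+\bigl(\bm G_i^\top\bm D_u\Sig^{-1}\bm G_i-\tr\bm D_u\bigr).
\]
The three terms are uncorrelated. Their variances are $1$, $2(\bm u-\one)^\top\Sig^{-1}(\bm u-\one)$ and $\|\bm u\|^2+\tr(\Sig^{-1}\bm D_u\Sig\bm D_u)$. Hence $\mathcal I\leq2\mathcal E(\bm u)$. For $t=\{2k\mathcal E(\bm u)\}^{-1/2}\leq1$, the events $|1/\hat\gamma-1|<t/3$ and $|e^t/\hat\gamma-1|<t/3$ are disjoint. By (\ref{test}),
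\begin{equation}\label{low}
\mathcal R_j\geq1/\{72k\,\mathcal E(\bm u)\}.
\end{equation}
It remains to choose $\bm u$. Fix a smooth function $u:\R^d\to[0,1]$ with $u(\bm0)=1$ that vanishes outside the open unit ball.

\begin{lemma}\label{L2}
Let $\bm s_j=\bm0$, let $\bm s_l\in\R^d$, $l\neq j$, be arbitrary, and put $u_l:=u(\bm s_l)$ and $\Sigma^0_{ll'}:=(\|\bm s_l\|^\alpha+\|\bm s_{l'}\|^\alpha-\|\bm s_l-\bm s_{l'}\|^\alpha)/2$. With $C$ depending only on $\alpha\in(0,2)$ and $d$, every $\bm a$ satisfies
\[
\{\bm a^\top(\bm u-\one)\}^2+\bm a^\top\bm D_u\Sig^0\bm D_u\bm a\leq C\,\bm a^\top\Sig^0\bm a .
\]
If all sites are at least $\delta$ apart, then also $\delta^\alpha\|\bm a\|^2\leq C\,\bm a^\top\Sig^0\bm a$.
\end{lemma}

\begin{proof}
Let $F(\bm\zeta):=\sum_la_l(e^{\ii\bm\zeta^\top\bm s_l}-1)$. The spectral representation of the power variogram gives
\begin{equation}\label{spec}
\bm a^\top\Sig^0\bm a=c_{\alpha,d}\int|F(\bm\zeta)|^2\|\bm\zeta\|^{-d-\alpha}d\bm\zeta .
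\end{equation}
Write $u(\bm s)=\int e^{\ii\bm y^\top\bm s}\hat u(\bm y)\,d\bm y$ with $\hat u$ a Schwartz function, and put
\[
F_u(\bm\zeta):=\int F(\bm\zeta+\bm y)\hat u(\bm y)\,d\bm y=\sum_la_l\bigl(u_le^{\ii\bm\zeta^\top\bm s_l}-1\bigr).
\]
Let $\|\cdot\|_\circ$ be the $L^2$ norm with weight $(1+\|\bm\zeta\|)^{-d-\alpha}$, so that $\|F\|_\circ^2\leq C\bm a^\top\Sig^0\bm a$. Translation by $\bm y$ multiplies this norm by at most $(1+\|\bm y\|)^{(d+\alpha)/2}$, whence $\|F_u\|_\circ\leq C\|F\|_\circ$. The Cauchy--Schwarz inequality in $F_u(\bm\zeta)=\int F(\bm y)\hat u(\bm y-\bm\zeta)\,d\bm y$ gives $|F_u|+\|\nabla F_u\|\leq C\|F\|_\circ$ on the unit ball. This bounds $\bm a^\top(\bm u-\one)=F_u(\bm0)$. By (\ref{spec}),
\[
\bm a^\top\bm D_u\Sig^0\bm D_u\bm a=c_{\alpha,d}\int|F_u(\bm\zeta)-F_u(\bm0)|^2\|\bm\zeta\|^{-d-\alpha}d\bm\zeta\leq C\|F\|_\circ^2,
\]
where we use the gradient bound and $\alpha<2$ inside the unit ball, and the bounds on $\|F_u\|_\circ$ and $|F_u(\bm0)|$ outside it.

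For separated sites, $\int|F(\bm\zeta)|^2\delta^d\hat u(\delta\bm\zeta)\,d\bm\zeta=\|\bm a\|^2+(\one^\top\bm a)^2$. The last claim follows from $|\hat u(\bm y)|\leq C\|\bm y\|^{-d-\alpha}$ and (\ref{spec}).
\end{proof}

\emph{Part (a).} Put $h':=h_j+1$. By (\ref{h}) and (\ref{HR}), at most $h_j$ areas satisfy $\Gamma_{jl}\leq1/h'$. Translate and rescale space so that $\bm s_j=\bm0$ and $\Sig=\Sig^0/h'$. Then at most $h_j$ of the numbers $u_l=u(\bm s_l)$ are nonzero. By Lemma \ref{L2},
\[
(\bm u-\one)^\top\Sig^{-1}(\bm u-\one)=\sup_{\bm a\neq\bm0}\frac{\{\bm a^\top(\bm u-\one)\}^2}{\bm a^\top\Sig\bm a}\leq Ch'.
\]
Also, $\Sig^{-1/2}\bm D_u\Sig\bm D_u\Sig^{-1/2}$ has norm at most $C$ and rank at most $h_j$. Hence
\begin{equation}\label{energy}
\mathcal E(\bm u)\leq Ch_j,
\end{equation}
and (\ref{low}) applies.

\emph{Part (b).} Determine $\Gamma_{jl}$ from (\ref{HR}). Take $d=\alpha=1$, $s_l:=h'(\Gamma_{jl}-\varepsilon)$ and $\Sig:=\Sig^0/h'+\varepsilon\bm I$. Here $\varepsilon>0$ is so small that all $s_l>0$, and $s_l>1$ whenever $\Gamma_{jl}>1/h'$. The matrix $\Sig$ is positive definite with diagonal $(\Gamma_{jl})_l$, so it defines a model with the prescribed coefficients. Since $\Sig\succeq\Sig^0/h'$ and $\bm D_u^2\preceq\bm I$, the proof of (\ref{energy}) still applies.

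\emph{Part (c).} The matrix $\Sig^{-1}$ is $\bm\Theta$ without its $j$-th row and column, so $\sum_{l'\neq j}\Theta_{ll'}\Sigma_{ll'}=1$. Therefore
\[
\tr(\Sig^{-1}\bm D_u\Sig\bm D_u)=\|\bm u\|^2-\frac12\sum_{l,l'\neq j}\Theta_{ll'}\Sigma_{ll'}(u_l-u_{l'})^2\leq\|\bm u\|^2+B(\bm u-\one)^\top\Sig^{-1}(\bm u-\one).
\]
The inequality uses total positivity, $\Sigma_{ll'}\leq B$, and the identity $-\frac12\sum_{l,l'\in\cJ}\Theta_{ll'}(u_l-u_{l'})^2=(\bm u-\one)^\top\Sig^{-1}(\bm u-\one)$. For $\bm u=(\bm I+\Sig)^{-1}\one$, we have $\|\bm u\|^2+(\bm u-\one)^\top\Sig^{-1}(\bm u-\one)=1/K_j$. As $K_j\leq1+B$, it follows that $\mathcal E(\bm u)\leq(3+2B)/K_j$, and (\ref{low}) applies.\qed

\subsection*{A.3\quad Proof of Theorem \ref{T3}}

The ratio $\hat\vartheta_j/\gamma_j$ does not depend on the parameters, so take all $\gamma_l=1$. In the notation above, $\hat\beta_l=1+\xi_l/x_j$ and $\bm r_l=\bm\Pi\bm G_{\cdot l}$, where $\bm\Pi$ projects on the orthogonal complement of $\one$ and $\bm e_j$. Given the $E_i$, the field $(\xi_l)$ and the $k-2$ coordinates of $(\bm r_l)$ in an orthonormal basis of this complement are independent copies of $\bm G_1$.

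The field $\Delta G_{1l}$ is stationary, with variance $v^2:=\int16\sin^4(\delta\zeta_1/2)f(\bm\zeta)\,d\bm\zeta\asymp\delta^\alpha$. Its spectral density on $[-\pi,\pi]^d$ is at most
\[
C\delta^\alpha\sin^4(\zeta_1/2)\sum_{\bm a\in\mathbb Z^d}\|\bm\zeta+2\pi\bm a\|^{-d-\alpha}\leq Cv^2,
\]
since $d+\alpha<4$. Its covariance matrix thus has norm at most $Cv^2$. Hence $\sum_l\|\Delta\bm r_l\|^2$ has mean $(k-2)mv^2$ and variance at most $Ckmv^4$, where $m\asymp L^d$. This accounts for the term $(kL^d)^{-1/2}$.

In the window, $\Var\xi_l\leq C(L\delta)^\alpha$. Since $(L\delta)^\alpha\log L\to0$ and $\mu_k\leq C/k$, we have $\max_l|\xi_l|\leq x_j/2$ with probability tending to one. On this event, the vectors $\bm t_l:=\bm r_l/\hat\beta_l-\bm r_l=-\bm r_l\xi_l/(x_j+\xi_l)$ satisfy
\[
\|\bm t_l-\bm t_{l'}\|\leq\bigl(2\|\bm r_l-\bm r_{l'}\|\,|\xi_l|+4\|\bm r_{l'}\|\,|\xi_l-\xi_{l'}|\bigr)/x_j .
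\]
For adjacent sites, the right side has second moment at most $Ck\mu_k\delta^\alpha(L\delta)^\alpha\leq Cv^2(L\delta)^\alpha$. Thus $\sum_l\|\Delta\bm t_l\|^2=O_P(mv^2(L\delta)^\alpha)$. The triangle inequality completes the proof.\qed

\subsection*{A.4\quad Proof of Theorem \ref{T4}(a)}

Below, $n$ denotes the size of a half, which affects only constants. Write $h=h_j$ and $\epsilon=\epsilon_n$. By (A5),
\begin{equation}\label{k0}
\epsilon\leq\kappa h^{-1/2},\qquad\frac{\log n}{k_0}=o(\kappa\epsilon^2),\qquad\log\frac n{k_0}\geq z_0+\frac{c_0}2\log n-C .
\end{equation}

\emph{Step 1: the selected neighbors.} Put $\tau_0:=\log(n/k_0)$. The numbers of days with $Z_{il}>\tau_0$, and with $\min(Z_{ij},Z_{il})>\tau_0$, are binomial with means $k_0$ and $k_0\TD_{jl}$. By Bernstein's inequality and $J\leq n$, with probability tending to one they are all within $C\sqrt{k_0\log n}$ of their means, and every area has more than $k_0$ values above $z_0$. The sets $\{i:R_{il}\leq k_0\}$ and $\{i:Z_{il}>\tau_0\}$ are nested. For large $n$, it follows that
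\[
\max_l|\widehat\TD_{jl}-\TD_{jl}|\leq C\sqrt{\log n/k_0}\leq h^{-1/2}/8 .
\]
Then $h$ areas have $1-\widehat\TD_{jl}\leq\frac98h^{-1/2}$, which gives $\hat h\geq h/2$. If $\hat h\geq4h$, then $4h$ areas would have $1-\TD_{jl}\leq\frac58h^{-1/2}\leq(2h)^{-1/2}$, contrary to (\ref{h}). Thus $h/2\leq\hat h<4h$.

If $\hat h=1$, then $h\leq2$, and the Hill estimator has relative error $O_P(k^{-1/2}+(k/n)^\rho)=O_P(\epsilon)$. Otherwise, condition on the first half, so that $N$, $m=\hat h-1\asymp h$ and $k$ are fixed. For $l\in N$ we have $1-\TD_{jl}\leq\frac54\hat h^{-1/2}<0.89$, so the equality in (\ref{HR}) gives $\Gamma_{jl}\leq C/m$. In particular, $\kappa\leq C/m$. Together with (A5), this yields
\begin{equation}\label{orders}
km\asymp\epsilon^{-2},\qquad(k/n)^\rho\asymp\epsilon,\qquad m^2\leq C\kappa^{-2}\leq Ck,\qquad k\to\infty,\qquad k=o(k_0).
\end{equation}

Let $\mathcal F$ be generated by the $Z_{ij}$ of the second half. We work on the $\mathcal F$-measurable event that, for both $q\in\{k,k_0\}$, the $(q+1)$-th largest of them exceeds $\log(n/q)-1$. Its probability tends to one. Given $\mathcal F$, the centered increments $\bm G_i=(G_{il})_{l\in N}$ on the selected days are i.i.d.\ $N(\bm0,\Sig_N)$, and $\Sig_N\succeq\kappa\bm I$. By (\ref{k0}) and a Gaussian tail bound, all $Z_{il}$ with $l\in N$ on these days exceed $z_0$ with probability at least $1-Cn^2e^{-c\log^2n}$.

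\emph{Step 2: an expansion of $T_q$.} On the $q$ selected days, let $X_{il}=Z_{il}+\eta_{il}$ and $H_{il}:=\eta_{il}-\eta_{ij}$, where $\bm\eta_{\cdot j}$ is $\mathcal F$-measurable. Let $\|\cdot\|_F$ be the Frobenius norm, and suppose that
\begin{equation}\label{pert}
\|\bm\eta_{\cdot j}\|^2+\|\bm H\|_F^2/m=O_P(q\epsilon^2).
\end{equation}
We claim that
\begin{equation}\label{exp}
T_q(\bm X)=\frac{\log\det\Sig_N}{2m}+\frac1{(q-2)m}\sum_i\bm G_i^\top\Sig_N^{-1}\bm H_i+O_P(\epsilon).
\end{equation}

Let $S$ and $\bm e$ be the norm and direction of the centered column $\bm X_{\cdot j}$. The excesses of the $q$ largest $Z_{ij}$ over the next one form an exponential sample, so $S^2/q\to1$ in probability. We have $\hat\beta_l-1=(\bm G_{\cdot l}+\bm H_{\cdot l})^\top\bm e/S$, and $\bm e$ is $\mathcal F$-measurable. Hence
\[
\sum_{l\in N}(\hat\beta_l-1)^2=O_P\bigl(q^{-1}\tr\Sig_N+m\epsilon^2\bigr)=O_P(m\epsilon^2)=o_P(1),
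\]
and $m^{-1}\sum_l\log|\hat\beta_l|=O_P(\epsilon)$.

The residual matrix is $\bm\Pi(\bm G+\bm H)$, where $\bm\Pi$ is an $\mathcal F$-measurable projection of rank $q-2$. Put $\tilde{\bm G}:=\bm G\Sig_N^{-1/2}$, $\tilde{\bm H}:=\bm H\Sig_N^{-1/2}$ and
\[
\bm M:=\frac{\tilde{\bm G}^\top\bm\Pi\tilde{\bm G}}{q-2},\qquad\bm P:=\frac{(\tilde{\bm G}+\tilde{\bm H})^\top\bm\Pi(\tilde{\bm G}+\tilde{\bm H})}{q-2}-\bm M .
\]
The matrix $(q-2)\bm M$ is standard Wishart. Its determinant is a product of independent $\chi^2_{q-1-a}$ variables, $a=1,\ldots,m$, so the logarithm of the determinant has variance $O(m/q)$. After centering, it contributes $O_P((qm)^{-1/2})=O_P(\epsilon)$ to $T_q$.

Since $m/q\to0$, the eigenvalues of $\bm M$ tend to one uniformly in probability, and $\|\bm M^{-1}-\bm I\|_F=O_P(m/\sqrt q)$. Put $\varrho^2:=m\epsilon^2/\kappa$, which is $O(k^{-1/2})$ by (\ref{orders}). Then $\|\tilde{\bm H}\|_F=O_P(\varrho\sqrt q)$ and $\|\bm P\|_F=O_P(\varrho)$. Using also $\E\|(\bm I-\bm\Pi)\tilde{\bm G}\|_F^2=2m$, we obtain
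\begin{align*}
\log\det(\bm M+\bm P)-\log\det\bm M&=\tr(\bm M^{-1}\bm P)+O_P(\varrho^2)\\
&=\frac2{q-2}\tr(\tilde{\bm G}^\top\tilde{\bm H})+O_P\bigl(m\varrho/\sqrt q+\varrho^2\bigr).
\end{align*}
After division by $m$, the remainder has order $\epsilon\{m/(q\kappa)\}^{1/2}+\epsilon^2/\kappa$. This is $O(\epsilon)$ by (\ref{k0}) and (\ref{orders}), which proves (\ref{exp}).

\emph{Step 3: the logarithmic data.} By (A4), $Q_l(z)=b_l+\gamma_l\{z+\eta_l(z)\}$ for $z\geq z_0$, where $\eta_l(z):=-\int_z^\infty(Q_l'/\gamma_l-1)$. Extend $\eta_l$ as a constant below $z_0$. Then $|\eta_l|+|\eta_l'|\leq Ce^{-\rho z}$ almost everywhere on $\R$. Shifting the columns and multiplying column $l$ by $\gamma_l$ adds $\log\gamma_j$ to $T_k$. With probability tending to one, therefore,
\[
T_k([\log Y_{il}])=\log\gamma_j+T_k([Z_{il}+\eta_l(Z_{il})]).
\]
On the selected days, $e^{-\rho Z_{ij}}\leq C\epsilon$ and $\E e^{-4\rho W_{il}}\leq C$. Thus $\eta_l(Z_{il})$ and $\eta_l'(Z_{il})$ have conditional fourth moments at most $C\epsilon^4$, and (\ref{pert}) holds.

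Given $\mathcal F$, the summands in (\ref{exp}) are independent. By Gaussian integration by parts, each has mean $\sum_l\E[\eta_l'(Z_{il})\mid\mathcal F]=O(m\epsilon)$. By the Cauchy--Schwarz inequality, each has variance at most $Cm^2\epsilon^2/\kappa$. Since $k\kappa\geq c$, their sum is $O_P(km\epsilon)$. Hence
\[
T_k([\log Y_{il}])=\log\gamma_j+(2m)^{-1}\log\det\Sig_N+O_P(\epsilon).
\]

\emph{Step 4: the ranks.} By shift invariance, we may use $X_{il}=\log(n/R_{il})$. The $r$-th largest of $n$ standard exponential variables has mean $\log(n/r)+O(1/r)$ and variance at most $2/r$. Above $z_0$, each column $\bm Z_{\cdot l}$ agrees with a standard exponential sample, and its ranks are those of $\bm Y_{\cdot l}$. Summing over $r$, we see that on the event from Step 1, $\|\bm\eta_{\cdot l}\|^2$ is bounded by a variable of mean at most $C\log n$. Thus $\|\bm\eta_{\cdot j}\|^2+\|\bm H\|_F^2/m=O_P(\log n)$, and (\ref{pert}) holds with $q=k_0$. The middle term of (\ref{exp}) is at most
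\[
\frac{\|\tilde{\bm G}\|_F\|\bm H\|_F}{\sqrt\kappa\,(k_0-2)m}=O_P\Bigl(\sqrt{\frac{\log n}{k_0\kappa}}\Bigr)=O_P(\epsilon)
\]
in absolute value. Subtracting this expansion from that of Step 3 cancels $\log\det\Sig_N$ and proves the claim.\qed

\subsection*{A.5\quad Proof of Theorem \ref{T4}(b)}

Take $\bm u$ from the proof of Theorem \ref{T2}(a). Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,0]$, $0\leq\phi'\leq1$, and $\phi'=1$ on $[1,\infty)$. For $\tau\geq z_0$, consider the vector field $v_l(\bm z):=u_l\phi(z_l-\tau)$, and put $t:=Ae^{-\rho(\tau+1)}$.

We compare the margins $Q_l(z)=z$ with those given by the time-$t$ flow of this field. The latter have $\gamma_l=e^{tu_l}$. They satisfy $e^{-t}\leq Q_l'/\gamma_l\leq1$ everywhere and $Q_l'=\gamma_l$ on $[\tau+1,\infty)$. Both choices therefore satisfy (A4), and their values of $\log\gamma_j$ differ by $t$.

The score at zero is $\dot\ell:=-\mathrm{div}(\lambda\bm v)/\lambda$. It vanishes unless $\max_lz_l>\tau$, and on that set $\lambda$ decays exponentially. Integration by parts gives $\int\dot\ell^2\lambda=\int(\bm v^\top\nabla\dot\ell)\lambda$. A second integration by parts, using that $v_l$ depends only on $z_l$, gives
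\begin{equation}\label{info}
\mathcal I=\int\Bigl\{\sum_{l\in\cJ}(\partial_lv_l)^2+\bm v^\top\bm\Theta\bm v\Bigr\}\lambda .
\end{equation}
The first term contributes at most $h_je^{-\tau}$.

For the second, let $\psi(y):=\phi(y)e^{-y/2}$, a Schwartz function with Fourier transform $\hat\psi$. If $W\sim N(-\Gamma/2,\Gamma)$, then $\E e^{(1/2+\ii x)W}=e^{-b(x)\Gamma}$ with $b(x):=(x^2+1/4)/2$. Using the increments relative to area $l$ and Parseval's identity, we find
\[
\int\phi(z_l-\tau)\phi(z_{l'}-\tau)\lambda(\bm z)\,d\bm z=\frac{e^{-\tau}}{2\pi}\int|\hat\psi(x)|^2e^{-b(x)\Gamma_{ll'}}dx .
\]
It therefore suffices to bound $\sum_{l,l'\in\cJ}\Theta_{ll'}u_lu_{l'}e^{-b\Gamma_{ll'}}$ for $b>0$.

Let $(O_l)_{l\in\cJ}$ be centered Gaussian with covariance $[e^{-b\Gamma_{ll'}}]$. The spectral density of $e^{-b'\|\bm s\|^\alpha}$ is the isotropic stable density. It is at most $Cb'\|\bm\zeta\|^{-d-\alpha}$, by Theorem 2.1 of Blumenthal and Getoor (1960) and scaling. Comparison with (\ref{spec}), with $b'=b/h'$, shows that the covariance matrix of $(O_l-O_j)_{l\neq j}$ is at most $Cb\Sig$. Since $u_lO_l-O_j=(u_l-1)O_j+u_l(O_l-O_j)$, the definition of $\bm\Theta$ and (\ref{energy}) give
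\[
\sum_{l,l'\in\cJ}\Theta_{ll'}u_lu_{l'}e^{-b\Gamma_{ll'}}\leq2(\bm u-\one)^\top\Sig^{-1}(\bm u-\one)+Cb\tr(\Sig^{-1}\bm D_u\Sig\bm D_u)\leq C(1+b)h_j .
\]
Substitution in (\ref{info}) yields $\mathcal I\leq Ch_je^{-\tau}$.

Finally, take $\tau:=(2\rho+1)^{-1}\log(nh_j)+\tau_*$, with a constant $\tau_*>0$ so large that
\[
nt^2\mathcal I\leq CA^2e^{-(2\rho+1)\tau_*}\leq1 .
\]
Then $\tau\geq z_0$, and $t$ is a constant multiple of $\epsilon_n$. By (\ref{test}), $|\log(\hat\gamma/\gamma_j)|\geq t/2$ with probability at least $1/4$ under one of the two laws.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ahmed, H. and Einmahl, J. H. J. (2019). Improved estimation of the extreme value index using related variables. \emph{Extremes} 22.

Anderes, E. B. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. \emph{J. Multivariate Anal.} 102.

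Bar\~ao, M. I. and Tawn, J. A. (1999). Extremal analysis of short series with outliers: sea-levels and athletics records. \emph{J. R. Stat. Soc. C} 48.

Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} 95.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Chenavier, N. and Robert, C. Y. (2025). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields over a fixed-domain. arXiv:2503.05880.

Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. \emph{Bernoulli} 30.

Dematteo, A. and Cl\'emen\c{c}on, S. (2016). On tail index estimation based on multivariate data. \emph{J. Nonparametr. Stat.} 28.

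Engelke, S., Malinowski, A., Kabluchko, Z. and Schlather, M. (2015). Estimation of H\"usler--Reiss distributions and Brown--Resnick processes. \emph{J. R. Stat. Soc. B} 77.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3.

Hirsch, J. E. (2005). An index to quantify an individual's scientific research output. \emph{Proc. Natl. Acad. Sci. USA} 102.

Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37.

Klartag, B. (2013). Poincar\'e inequalities and moment maps. \emph{Ann. Fac. Sci. Toulouse Math.} 22.

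Momoki, K. and Yoshida, T. (2026). Small area estimation of dependent extreme value indices. arXiv:2601.03647.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Rootz\'en, H., Segers, J. and Wadsworth, J. L. (2018). Multivariate generalized Pareto distributions: parametrizations, representations, and properties. \emph{J. Multivariate Anal.} 165.

R\"ottger, F., Engelke, S. and Zwiernik, P. (2023). Total positivity in multivariate extremes. \emph{Ann. Statist.} 51.

Shi, D., Smith, R. L. and Coles, S. G. (1992). Joint versus marginal estimation for bivariate extremes. Technical report, University of North Carolina.

Styan, G. P. H. (1973). Hadamard products and multivariate statistical analysis. \emph{Linear Algebra Appl.} 6.

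Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

\endgroup
\end{document}
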